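# Viscosity Approximation with Unbounded Monotone Operators for Equilibrium Problems, Variational Inequalities, and Infinitely Many Strict Pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add the resolvent of an arbitrary maximal monotone operator $M$ to Wang's viscosity scheme in a Hilbert space $H$. The strongly monotone operator that selects the limit in the common solution set $\Omega$ may then be unbounded, nonlinear, and multivalued. Under two control conditions, the iterates converge strongly whenever the selecting variational inequality is approximately solvable in the sense of enlargements. No exact solution and no constraint qualification are needed. If $\Omega$ meets the domain of $M$, approximate solvability is also necessary for strong convergence under all descriptions of $\Omega$ in $L^2(0,1;H)$. It is necessary in $H$ itself when, in addition, $M$ is linear, the contraction is affine, and $\Omega$ is bounded. A linear $M$ gives convergence for all problems whose solution set meets its domain if and only if it is sectorial.

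## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. A mapping $S:C\to C$ is a *$\kappa$-strict pseudocontraction*, where $0\le\kappa<1$, when
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2,\quad x,y\in C.\tag{1.1}$$
The case $\kappa=0$ gives the nonexpansive mappings. We write $F(S)$ for the fixed point set. For $\Phi:C\times C\to\mathbb R$ and $B:C\to H$, put
$$\begin{aligned}EP(\Phi)&=\{x\in C:\Phi(x,y)\ge0\ \ \forall y\in C\},\\ \mathrm{VI}(C,B)&=\{x\in C:\langle Bx,y-x\rangle\ge0\ \ \forall y\in C\}.\end{aligned}\tag{1.2}$$
The mapping $B$ is *$\xi$-inverse strongly monotone*, $\xi>0$, if $\langle Bx-By,x-y\rangle\ge\xi\|Bx-By\|^2$ on $C$. A bounded linear operator $A$ is *strongly positive* with coefficient $\bar\gamma>0$ if $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ on $H$.

Viscosity methods single out one point of a set $\Omega$ that is given through such problems. They go back to Moudafi [1] and are closely related to Yamada's hybrid steepest descent method [2]. For a nonexpansive $T$ with fixed points, an $\alpha$-contraction $f$, and $\gamma>0$ with $\gamma\alpha<\bar\gamma$, Marino and Xu [3] studied
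$$x_{n+1}=\varepsilon_n\gamma f(x_n)+(I-\varepsilon_nA)Tx_n.$$
For suitable $\varepsilon_n$, the iterates converge strongly to the point $q\in\Omega=F(T)$ satisfying
$$\langle(A-\gamma f)q,p-q\rangle\ge0,\quad p\in\Omega.\tag{1.3}$$

In 2012, Wang [4] considered (1.3) for
$$\Omega=EP(\Phi)\cap\mathrm{VI}(C,B)\cap\bigcap_{i\ge1}F(S_i),\tag{1.4}$$
where the $S_i$ are strict pseudocontractions. With $T_\lambda$ and $W_n$ as in Section 2, the scheme is
$$\begin{gathered}z_n=T_{\lambda_n}x_n,\qquad y_n=P_C(I-\mu_nB)z_n,\qquad K_n=\alpha_nx_n+(1-\alpha_n)W_ny_n,\\ x_{n+1}=\varepsilon_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\varepsilon_nA)K_n.\end{gathered}\tag{1.5}$$
For related schemes, Sulaver recently found the sharp scale $\varepsilon_n=o(\lambda_n^2)$ for vanishing resolvent parameters [5], and treated more general weights in $W_n$ together with rates under error bounds [6].

In all these results the selecting operator is Lipschitz continuous. This excludes selection by a differential operator or by a convex function with infinite values. To include them, let $M$ be maximal monotone, put $\Gamma=M+A-\gamma f$, and consider the problem
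$$\text{find }q\in\Omega\text{ and }q^*\in\Gamma q\text{ with }\langle q^*,p-q\rangle\ge0\text{ for all }p\in\Omega.\tag{1.6}$$

Penalty schemes for (1.6) were analyzed by Attouch, Czarnecki, and Peypouquet [7] and by Boţ and Csetnek [8]. They also treat merely monotone operators, which we do not. Their general theorems assume that the sum of the operator and the normal cone of $\Omega$ is maximal monotone and has a zero. They also impose a summability condition that ties the parameters to the geometry of the penalty. Chbani and Riahi [9] obtained related results for real-valued bifunctions. For exact minimizers of penalized convex functions, a selection principle without qualification is classical; see Attouch [10].

Problem (1.6) can be unsolvable in simple cases. Let $M$ be nonnegative, self-adjoint, and unbounded. Take $u\in D(M^{1/2})\setminus D(M)$, $\Omega=[0,u]$, $A=I$, and $\gamma f\equiv u$. Then $\Omega\cap D(M)=\{0\}$, and $0$ does not solve (1.6). Yet there is a natural limit: the positive multiple of $u$ that minimizes $\frac12\|M^{1/2}x\|^2+\frac12\|x\|^2-\langle u,x\rangle$ on $\Omega$.

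We therefore apply $(I+\varepsilon_nM)^{-1}$ to the last line of (1.5) and ask when the iterates converge.

- Theorem 3.1 shows that *approximate solvability* of (1.6), defined in Section 2, is sufficient. For $M=0$ it contains Wang's theorem, whose printed hypotheses need a correction (Remark 3.9).
- Theorem 3.2 verifies this condition for subdifferentials and operators of elliptic type, assuming only that $\Omega$ contains a point of finite energy.
- Theorem 3.4 proves the converse when $\Omega\cap D(M)\ne\emptyset$. In general it uses descriptions of $\Omega$ in $L^2(0,1;H)$. For linear $M$, affine $f$, and bounded $\Omega$, descriptions in $H$ suffice.
- Theorem 3.5 shows that the linear operators $M$ that work for every $\Omega$ meeting $D(M)$ are exactly the sectorial ones.

Our approximate solutions are modelled on the enlargements of [11] and the extended sum of Revalski and Théra [12]. García's inclusion of the extended sum in the variational sum [13] is a stationary relative of Theorem 3.1. Theorem 3.5 is a viscosity counterpart of Matolcsi's characterization [14] of closed sectorial forms by Trotter's formula for orthogonal projections.

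## 2. Preliminaries

Weak and strong convergence are denoted by $\rightharpoonup$ and $\to$. We use the identity
$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2.\tag{2.1}$$
A mapping $T$ is *firmly nonexpansive* if $\|Tx-Ty\|^2\le\|x-y\|^2-\|(I-T)x-(I-T)y\|^2$. The metric projection $P_C$ has this property. For $\mu>0$, the fixed points of $P_C(I-\mu B)$ form $\mathrm{VI}(C,B)$.

**Lemma 2.1** (see [15]). *Let $a_n\ge0$ and $a_{n+1}\le(1-\vartheta_n)a_n+\vartheta_nb_n$, where $\vartheta_n\in(0,1)$ and $\sum\vartheta_n=\infty$. If $b\ge0$ and $\limsup b_n\le b$, then $\limsup a_n\le b$.*

The usual statement has $b=0$. The general case follows by applying it to $(a_n-b)^+$.

Let $S_i:C\to C$ be $\kappa_i$-strict pseudocontractions. Fix $\theta_i\in[\kappa_i,1)$ and $0<t_i\le\bar t<1$, put $S_i'=\theta_iI+(1-\theta_i)S_i$, and define
$$U_{n,n+1}=I,\qquad U_{n,i}=t_iS_i'U_{n,i+1}+(1-t_i)I\quad(i=n,\dots,1),\qquad W_n=U_{n,1}.\tag{2.2}$$

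**Lemma 2.2** (see [16] and [4, Lemmas 2.4, 2.6–2.8]). *Suppose $\bigcap_iF(S_i)\neq\emptyset$. Each $U_{n,i}$ is nonexpansive and fixes this set pointwise. The mappings $W_n$ converge uniformly on bounded subsets of $C$ to a nonexpansive $W$ with $F(W)=\bigcap_iF(S_i)$.*

The bifunction $\Phi$ is assumed to satisfy the following for all $x,y,z\in C$:

- (A1) $\Phi(x,x)=0$;
- (A2) $\Phi(x,y)+\Phi(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\Phi(tz+(1-t)x,y)\le\Phi(x,y)$;
- (A4) $\Phi(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.3** (see [17]). *For $\lambda>0$ and $x\in H$, exactly one point $z=T_\lambda x\in C$ satisfies*
$$\Phi(z,y)+\lambda^{-1}\langle y-z,z-x\rangle\ge0,\quad y\in C.$$
*The mapping $T_\lambda$ is firmly nonexpansive, and $F(T_\lambda)=EP(\Phi)$.*

**Lemma 2.4** (see [18]). *Let $T:C\to C$ be nonexpansive. Then $F(T)$ is closed and convex. If $u_n\in C$, $u_n\rightharpoonup u$, and $u_n-Tu_n\to0$, then $u\in F(T)$.*

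**Lemma 2.5** (see [18]). *The sum of two maximal monotone operators on $H$ is maximal monotone if the domain of one meets the interior of the domain of the other. A maximal monotone operator that is strongly monotone is surjective.*

**Lemma 2.6** (see [19]). *Let $V$ be a reflexive Banach space, let $\Lambda:V\to V^*$ be monotone and hemicontinuous, and let $j:V\to(-\infty,\infty]$ be proper, convex, and lower semicontinuous. Suppose that, for some $p\in\operatorname{dom}j$, we have $(\langle\Lambda x,x-p\rangle+j(x))/\|x\|_V\to\infty$ as $\|x\|_V\to\infty$. Then some $q\in\operatorname{dom}j$ satisfies $\langle\Lambda q,y-q\rangle+j(y)-j(q)\ge0$ for all $y\in V$.*

From now on, $A$ is strongly positive with coefficient $\bar\gamma$, $f:H\to H$ is an $\alpha$-contraction, $\gamma>0$, $\gamma\alpha<\bar\gamma$, and $M$ is maximal monotone. We write
$$G=A-\gamma f,\qquad\Gamma=M+G,\qquad\tau=\bar\gamma-\gamma\alpha,\qquad L=\|A\|+\gamma\alpha.$$
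Thus $G$ is $L$-Lipschitz and $\tau$-strongly monotone. By Lemma 2.5, $\Gamma$ is maximal monotone, $\tau$-strongly monotone, and surjective. We identify operators with their graphs.

**Definition 2.7.** Let $\Omega\subset H$ be nonempty, closed, and convex, and let $\eta\ge0$. A point $w\in\Omega$ is an *$\eta$-solution* of (1.6) if some $w^*\in H$ satisfies
$$\langle x^*-w^*,x-w\rangle+\langle w^*,p-w\rangle\ge-\eta,\quad(x,x^*)\in\Gamma,\ p\in\Omega.\tag{2.3}$$
Problem (1.6) is *approximately solvable* if it has an $\eta$-solution for every $\eta>0$.

The point $w$ need not lie in $D(M)$. Both $w$ and $w^*$ may depend on $\eta$, and no bound on $w^*$ is required. The next lemma shows that such pairs inherit half of the strong monotonicity of $\Gamma$.

**Lemma 2.8.** *(i) If (2.3) holds, then for all $p\in\Omega$ and $(x,x^*)\in\Gamma$,*
$$\langle w^*,p-w\rangle\ge-\eta,\qquad\langle x^*-w^*,x-w\rangle\ge\frac\tau2\|x-w\|^2-2\eta.\tag{2.4}$$

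*(ii) Let $u\in\Omega$, $u^*\in\Gamma u$, and $e\in H$. If $\langle u^*+e,p-u\rangle\ge0$ for all $p\in\Omega$, then $u$ is an $\eta$-solution with $\eta=\|e\|^2/(4\tau)$.*

*Proof.* (i) Since $\Gamma$ is surjective, we may take $x^*=w^*$ in (2.3). This gives the first inequality.

Now fix $(x,x^*)\in\Gamma$ and put $a=\frac12(x^*-w^*)$ and $b=\frac\tau2(x-w)$. Choose $y$ with $w^*+a-b\in\Gamma y$. Strong monotonicity and (2.3) with $p=w$ give
$$\langle a+b,x-y\rangle\ge\tau\|x-y\|^2,\qquad\langle a-b,y-w\rangle\ge-\eta.$$
Adding these, we obtain
$$\langle a,x-w\rangle\ge\frac\tau2\|x-w\|^2-\tau\langle x-w,x-y\rangle+\tau\|x-y\|^2-\eta\ge\frac\tau4\|x-w\|^2-\eta.$$

(ii) With $w=u$ and $w^*=u^*+e$, the left side of (2.3) is at least $\tau\|x-u\|^2-\|e\|\|x-u\|\ge-\|e\|^2/(4\tau)$. ∎

## 3. Main Results

A *description* of a set $\Omega\ne\emptyset$ consists of the following data, for which (1.4) holds: a closed convex set $C$, a bifunction $\Phi$ satisfying (A1)–(A4), a $\xi$-inverse strongly monotone $B$, and strict pseudocontractions $S_i$ with weights as in (2.2). Such a set $\Omega$ is closed and convex. The constant $\xi>0$ is fixed throughout.

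**Theorem 3.1.** *Let $A,f,\gamma,M$ be as in Section 2, and let a description of $\Omega$ be given. Starting from $x_1\in H$, define*
$$\begin{aligned}z_n&=T_{\lambda_n}x_n,\qquad y_n=P_C(I-\mu_nB)z_n,\qquad K_n=\alpha_nx_n+(1-\alpha_n)W_ny_n,\\ x_{n+1}&=(I+\varepsilon_nM)^{-1}\big[\varepsilon_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\varepsilon_nA)K_n\big],\end{aligned}\tag{3.1}$$
*where $\varepsilon_n,\lambda_n>0$, $\alpha_n,\beta_n\in[0,1)$, and $0<\mu_n\le2\xi$. Put*
$$\rho_n=(1-\alpha_n)(1-\beta_n),\qquad\sigma_n=\rho_n\min\Big\{1,\ \lambda_n^2,\ \mu_n^2\Big(1-\frac{\rho_n\mu_n}{2\xi}\Big)\Big\},$$
*and assume:*

- *(C1) $\sum_n\varepsilon_n=\infty$;*
- *(C2) $\sigma_n>0$ for large $n$, and $\varepsilon_n/\sigma_n\to0$.*

*Then every $\eta$-solution $w$ of (1.6) satisfies*
$$\limsup_{n\to\infty}\|x_n-w\|^2\le\frac{12\eta}{\tau}.\tag{3.2}$$
*If (1.6) is approximately solvable, then $x_n,z_n,y_n,K_n$ converge strongly to a point $q\in\Omega$ that depends only on $\Gamma$ and $\Omega$. If (1.6) has a solution, then it is approximately solvable and $q$ is that solution.*

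*Proof.* Since $\sigma_n\le1$, we have $\varepsilon_n\to0$. Put
$$v_n=\beta_nx_n+(1-\beta_n)K_n=(1-\rho_n)x_n+\rho_nW_ny_n,$$
$$r_n=\max\{1,\lambda_n^{-1}\}\|x_n-z_n\|+\mu_n^{-1}\|z_n-y_n\|+\|y_n-W_ny_n\|.$$
The points $x_n,K_n,v_n$ lie on the segment $[x_n,W_ny_n]$, whose length is at most $(1+2\xi)r_n$.

**Step 1.** We show that, with $c_0=(1-t_1)/18$,
$$\|v_n-p\|^2\le\|x_n-p\|^2-c_0\sigma_nr_n^2,\quad p\in\Omega.\tag{3.3}$$

Lemma 2.3 gives $\|z_n-p\|^2\le\|x_n-p\|^2-\|x_n-z_n\|^2$. Let $s=\mu_n/(2\xi)\in(0,1]$ and $D=\mu_n(Bz_n-Bp)$. By inverse strong monotonicity,
$$\|z_n-p-D\|^2\le\|z_n-p\|^2-(s^{-1}-1)\|D\|^2\le\|z_n-p\|^2-(1-s)\|D\|^2.$$
Since $P_C$ is firmly nonexpansive and $p=P_C(p-\mu_nBp)$,
$$\|y_n-p\|^2\le\|z_n-p-D\|^2-\|z_n-y_n-D\|^2\le\|z_n-p\|^2-\frac{1-s}2\|z_n-y_n\|^2.$$
Applying (2.1) to $W_n=(1-t_1)I+t_1S_1'U_{n,2}$ gives
$$\|W_ny_n-p\|^2\le\|y_n-p\|^2-(1-t_1)\|y_n-W_ny_n\|^2.$$
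Another use of (2.1) yields $\|v_n-p\|^2\le\|x_n-p\|^2-\rho_nE_n$, where
$$E_n=\|x_n-z_n\|^2+\frac{1-s}2\|z_n-y_n\|^2+(1-t_1)\|y_n-W_ny_n\|^2+(1-\rho_n)\|x_n-W_ny_n\|^2.$$

The triangle inequality through $x_n$ and $W_ny_n$ shows that $(1-\rho_n)\|z_n-y_n\|^2\le3E_n/(1-t_1)$. As $1-\rho_ns\le(1-s)+(1-\rho_n)$, we get $(1-\rho_ns)\|z_n-y_n\|^2\le5E_n/(1-t_1)$. Hence
$$\sigma_nr_n^2\le3\rho_n\big(\|x_n-z_n\|^2+(1-\rho_ns)\|z_n-y_n\|^2+\|y_n-W_ny_n\|^2\big)\le\frac{18\rho_nE_n}{1-t_1},$$
which proves (3.3).

**Step 2.** We show that if $r_n\to0$ and $x_n\rightharpoonup u$ along a subsequence, then $u\in\Omega$.

Along this subsequence, $z_n\rightharpoonup u$ and $y_n\rightharpoonup u$, so $u\in C$. Lemma 2.2 gives $y_n-Wy_n\to0$, and therefore $u\in\bigcap_iF(S_i)$ by Lemma 2.4. For $y\in C$, monotonicity and the definitions of $z_n$ and $y_n$ give
$$\Phi(y,z_n)\le\lambda_n^{-1}\langle y-z_n,z_n-x_n\rangle\to0,$$
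$$\langle By,y-z_n\rangle\ge\langle Bz_n,y-z_n\rangle\ge\mu_n^{-1}\langle z_n-y_n,y-y_n\rangle+\langle Bz_n,y_n-z_n\rangle\to0.$$
Thus $\Phi(y,u)\le0$ and $\langle By,y-u\rangle\ge0$ for all $y\in C$.

Apply these inequalities at $u_t=ty+(1-t)u$, $0<t<1$. By (A1) and (A4), we obtain $0=\Phi(u_t,u_t)\le t\Phi(u_t,y)$, and also $\langle Bu_t,y-u\rangle\ge0$. Letting $t\downarrow0$ gives $u\in EP(\Phi)\cap\mathrm{VI}(C,B)$.

**Step 3.** We estimate the resolvent step. Put
$$d_n=c_0\sigma_nr_n^2+\|v_n-x_{n+1}\|^2,\qquad h_n=A(K_n-x_{n+1})-\gamma\big(f(x_n)-f(x_{n+1})\big).$$
By (3.1),
$$x_{n+1}^*:=\varepsilon_n^{-1}(v_n-x_{n+1})-h_n\in\Gamma x_{n+1}.$$
Moreover, $\|h_n\|\le L\big((1+2\xi)r_n+\|v_n-x_{n+1}\|\big)$. So $\sigma_n\|h_n\|^2$ is at most a constant times $d_n$. By (C2), there is $n_0$ such that $2\varepsilon_n\|h_n\|^2/\tau\le d_n/2$ for $n\ge n_0$.

For $p\in\Omega$ we have
$$\|v_n-p\|^2=\|x_{n+1}-p\|^2+\|v_n-x_{n+1}\|^2+2\varepsilon_n\langle x_{n+1}^*+h_n,x_{n+1}-p\rangle$$
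and $2|\langle h_n,x_{n+1}-p\rangle|\le\frac\tau2\|x_{n+1}-p\|^2+\frac2\tau\|h_n\|^2$. Together with (3.3), these give, for $n\ge n_0$,
$$\Big(1-\frac{\tau\varepsilon_n}2\Big)\|x_{n+1}-p\|^2+2\varepsilon_n\langle x_{n+1}^*,x_{n+1}-p\rangle\le\|x_n-p\|^2-\frac{d_n}2.\tag{3.4}$$

**Step 4.** We show that $\{x_n\}$ is bounded if an $\eta$-solution exists.

Let $w,w^*$ satisfy (2.3), and put $a_n=\|x_n-w\|^2$. By (3.4) and (2.4), for $n\ge n_0$,
$$\Big(1+\frac{\tau\varepsilon_n}2\Big)a_{n+1}\le a_n+\varepsilon_nb_n,\qquad b_n=4\eta-2\langle w^*,x_{n+1}-w\rangle-\frac{d_n}{2\varepsilon_n}.\tag{3.5}$$
With $R=4\eta+4\|w^*\|^2/\tau$, we have $b_n\le R+\tau a_{n+1}/4$. Hence $a_{n+1}\le\max\{a_n,4R/\tau\}$.

**Step 5.** We prove (3.2). As in [20, 5], the residual needs to vanish only along a suitable subsequence.

By Step 4, $\{b_n\}$ is bounded above. If $\limsup b_n>-\infty$, choose a subsequence along which $b_n$ tends to this value and $x_n\rightharpoonup u$. Along it, $d_n=O(\varepsilon_n)$. By (C2), it follows that $r_n\to0$ and $v_n-x_{n+1}\to0$, so $x_{n+1}\rightharpoonup u$ as well. Step 2 gives $u\in\Omega$. By (2.4),
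$$\limsup b_n=4\eta-2\langle w^*,u-w\rangle\le6\eta.$$
The same bound is trivial if $\limsup b_n=-\infty$. With $\vartheta_n=\tau\varepsilon_n/(2+\tau\varepsilon_n)$, inequality (3.5) reads $a_{n+1}\le(1-\vartheta_n)a_n+\vartheta_n(2b_n/\tau)$. Lemma 2.1 now gives (3.2).

**Step 6.** Suppose that (1.6) is approximately solvable. By (3.2), $\{x_n\}$ is Cauchy, and its limit $q$ satisfies $\|q-w\|^2\le12\eta/\tau$ for every $\eta$-solution $w$. Thus $q$ is the limit of the $\eta$-solutions as $\eta\downarrow0$. It therefore lies in $\Omega$ and depends only on $\Gamma$ and $\Omega$.

By the estimates in Step 1, each of $z_n,y_n,K_n$ is within $\|x_n-q\|$ of $q$. Finally, a solution of (1.6) is a $0$-solution by Lemma 2.8(ii). ∎

By Lemma 2.8(ii), the theorem applies whenever $0$ lies in the closure of the range of $\Gamma+N_\Omega$, where $N_\Omega$ is the normal cone. The next result also covers cases, such as the example in Section 1, in which the limit is at a positive distance from $\Omega\cap D(M)$.

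Let $V$ be a reflexive Banach space continuously embedded in $H$. Let $j:V\to(-\infty,\infty]$ be proper, convex, and lower semicontinuous. Let $\Lambda:V\to V^*$ be monotone and hemicontinuous, with
$$\lim_{\|x\|_V\to\infty}\frac{\langle\Lambda x-\Lambda p,x-p\rangle+\|x-p\|^2}{\|x\|_V}=\infty,\quad p\in V.\tag{3.6}$$
The associated *variational operator* $M$ consists of the pairs $(x,x^*)\in\operatorname{dom}j\times H$ such that
$$\langle\Lambda x,y-x\rangle+j(y)-j(x)\ge\langle x^*,y-x\rangle,\quad y\in V.\tag{3.7}$$
It is monotone, and $I+M$ is surjective by Lemma 2.6. Hence $M$ is maximal monotone.

**Theorem 3.2.** *In the setting of Theorem 3.1, let $M$ be a variational operator and suppose that $\Omega\cap\operatorname{dom}j\ne\emptyset$. Then (1.6) is approximately solvable, and $x_n$ converges strongly in $H$ to the unique $q\in\Omega\cap\operatorname{dom}j$ with*
$$\langle\Lambda q,p-q\rangle+\langle Gq,p-q\rangle+j(p)-j(q)\ge0,\quad p\in\Omega\cap V.\tag{3.8}$$
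*Moreover, the energy error $\Theta(x)=\langle\Lambda x-\Lambda q,x-q\rangle+\tau\|x-q\|^2$ satisfies*
$$\frac{\sum_{k\le n}\varepsilon_k\Theta(x_{k+1})}{\sum_{k\le n}\varepsilon_k}\to0.\tag{3.9}$$

*Proof.* Apply Lemma 2.6 to $\Lambda+G$ and to the sum of $j$ and the indicator of $\Omega\cap V$. Its coercivity hypothesis follows from (3.6), the strong monotonicity of $G$, and an affine minorant of $j$. This gives a solution $q$ of (3.8), which is unique by strong monotonicity.

For $x\in V$, let $g(x)$ be the left side of (3.8) with $p=x$. Then $g$ is convex and lower semicontinuous on $V$, and $g(x)\ge-R_1(1+\|x\|_V)$ for some $R_1\ge0$. By (3.7) with $y=q$,
$$\langle x^*,x-q\rangle\ge g(x)+\Theta(x),\quad(x,x^*)\in\Gamma.$$
Since $\Theta\ge0$, (3.6) provides $R_2$ such that $\frac12\Theta(x)\ge((R_1+1)\|x\|_V-R_2)^+$ on $V$. Define
$$\chi(x)=g(x)+((R_1+1)\|x\|_V-R_2)^+\quad(x\in V),\qquad\chi=\infty\text{ on }H\setminus V.$$
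This function is convex, bounded below, and nonnegative on $\Omega$. Its sublevel sets are weakly compact in $V$, hence in $H$. Also,
$$\langle x^*,x-q\rangle\ge\chi(x)+\tfrac12\Theta(x),\quad(x,x^*)\in\Gamma.\tag{3.10}$$

The function $m(y)=\inf_{p\in\Omega}\chi(p+y)$ on $H$ is convex and bounded below, and $0\le m(0)<\infty$. It is also lower semicontinuous. Indeed, let $y^{(k)}\to y$, $p_k\in\Omega$, and $\chi(p_k+y^{(k)})\le R$. A subsequence of $p_k+y^{(k)}$ converges weakly to some $x$ with $\chi(x)\le R$ and $x-y\in\Omega$, so $m(y)\le R$.

Consequently, for each $\eta>0$ there is $w^*\in H$ with $m(y)\ge\langle w^*,y\rangle-\eta$ for all $y$. By (3.10),
$$\langle x^*,x-q\rangle\ge m(x-p)\ge\langle w^*,x-p\rangle-\eta,\quad(x,x^*)\in\Gamma,\ p\in\Omega.$$
This is (2.3) with $w=q$. Theorem 3.1 gives $x_n\to q$.

Finally, $\liminf\chi(x_n)\ge\chi(q)\ge0$. Hence (3.4) and (3.10) imply
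$$\varepsilon_n\Theta(x_{n+1})\le\|x_n-q\|^2-\|x_{n+1}-q\|^2+o(\varepsilon_n).$$
Summation gives (3.9). ∎

We turn to necessity. In Proposition 3.3, Theorems 3.4 and 3.5, and Example 3.6, the control sequences are fixed but arbitrary, subject to the hypotheses of Theorem 3.1. Thus no choice of admissible parameters avoids the divergence obtained there.

**Proposition 3.3.** *Let $\Omega\neq\emptyset$ be the zero set of a continuous convex function $\psi:H\to[0,\infty)$. Let $(u_k,u_k^*)\in\Gamma$ and $e_k\to0$. Suppose that $\{u_k\}$ is bounded, that $\psi(u_k)\to0$, and that for all large $k$*
$$\langle u_k^*+e_k,p-u_k\rangle>0,\quad p\in\Omega.\tag{3.11}$$
*If $\{u_k\}$ does not converge strongly (respectively, weakly), then for every $x_1$ there is a description of $\Omega$ for which (3.1) does not converge strongly (respectively, weakly).*

*Proof.* Discard the indices for which (3.11) fails. Let $|\cdot|$ be a seminorm for which $\{u_k\}$ is not Cauchy: the norm in the first case, and a suitable $|\langle v,\cdot\rangle|$ in the second. There is $\delta>0$ such that, for every $u\in H$, we have $|u_k-u|\ge\delta$ for infinitely many $k$. Define
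$$Q_k=\Big\{x\in H:\langle u_k^*+e_k,x-u_k\rangle\ge0,\ \ \psi(x)\le\sup_{l\ge k}\psi(u_l)\Big\}.$$
This closed convex set contains $\Omega$ and $u_k$. All weak cluster points of $\{u_l\}$ lie in $\Omega$, so by (3.11) it also contains $u_l$ for all large $l$. After passing to a subsequence of the points and their sets, we may assume that
$$u_l\in Q_k\quad(l\ge k),\qquad|u_{k+1}-u_k|\ge\delta.$$
Since $\psi(u_k)\to0$, we have $\bigcap_kQ_k=\Omega$.

For $c=(c_i)\in[0,1]^{\mathbb N}$, take $C=H$, $\Phi=0$, $B=0$, $\theta_i=0$, $t_i=\frac12$, and
$$S_i=(1-c_i)I+c_iP_{Q_i}.$$
Let $x_n(c)$ be the resulting iterates. Each depends on finitely many coordinates of $c$, and does so continuously.

Start with $c_1=1$. Suppose that $c_1,\dots,c_k>0$ have been chosen, and put $c^{(k)}=(c_1,\dots,c_k,0,\dots)$. The common solution set for $c^{(k)}$ is $Q_1\cap\dots\cap Q_k$. On this set, $u_k$ is an $\eta$-solution with $\eta=\|e_k\|^2/(4\tau)$, by Lemma 2.8(ii). By (3.2), there is an index $n_k$, larger than those chosen before, with
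$$\|x_{n_k}(c^{(k)})-u_k\|\le2\|e_k\|/\tau+1/k.$$
Choose $c_{k+1}\in(0,1]$ so small that $\|x_n(c^{(k+1)})-x_n(c^{(k)})\|\le2^{-k}$ for all $n\le n_k$.

The final sequence $c$ gives a description of $\Omega$, and $\|x_{n_k}(c)-x_{n_k}(c^{(k)})\|\le2^{1-k}$. Hence $x_{n_k}(c)-u_k\to0$, and $\{x_n(c)\}$ is not Cauchy for $|\cdot|$. ∎

Let $\mathcal H=L^2(0,1;H)$, and identify $H$ and $\Omega$ with sets of constant functions. The operators $A,f,M$ act pointwise on $\mathcal H$ with the same constants. The extension of $M$ is maximal monotone, since its resolvent also acts pointwise. Running (3.1) in $\mathcal H$ amounts to running parallel copies that the constraints force to agree.

**Theorem 3.4.** *Let $\Omega\subset H$ be closed and convex with $\Omega\cap D(M)\ne\emptyset$. The following are equivalent.*

*(a) Problem (1.6) is approximately solvable.*

*(b) For every description of $\Omega$ in $\mathcal H$ and every starting point, (3.1) converges strongly.*

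*If $M$ is a single-valued linear operator, $f$ is affine, and $\Omega$ is bounded, these are also equivalent to each of the following.*

*(c) For every description of $\Omega$ in $H$ and every starting point, (3.1) converges strongly.*

*(d) For every description of $\Omega$ in $H$ and every starting point, (3.1) converges weakly.*

*Proof.* Integrating (2.3) shows that an $\eta$-solution in $H$ is also one in $\mathcal H$. By Theorem 3.1, (a) implies (b) and (c), and clearly (c) implies (d).

Now suppose that there is no $\eta$-solution for some $\eta>0$. Fix $p_0\in\Omega$ and $p_0^*\in\Gamma p_0$, and write $\mathbb EX=\int_0^1X(t)\,dt$.

**Step 1.** We solve relaxed problems. The set $\{x:\operatorname{dist}(x,\Omega)\le1/k\}$ contains $p_0$ in its interior. For $v\in H$, apply Lemma 2.5 to $\Gamma+v$ and the normal cone of this set. We obtain $(\zeta_k,\zeta_k^*)\in\Gamma$ with
$$\operatorname{dist}(\zeta_k,\Omega)\le\frac1k,\qquad\langle\zeta_k^*+v,p-\zeta_k\rangle\ge0\quad(p\in\Omega),\qquad\|\zeta_k-p_0\|\le\frac{\|v+p_0^*\|}\tau.\tag{3.12}$$
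The last inequality follows from the second with $p=p_0$ and strong monotonicity.

**Step 2.** We use a separation argument in the spirit of the convex representation of monotone operators [21, 22]. Consider the convex cone
$$Z=\{(\nu,s)\in H\times\mathbb R:\langle\nu,p\rangle\ge s\text{ for all }p\in\Omega\}.$$
Let $\mathcal K\subset H\times H\times\mathbb R$ consist of the triples
$$\big(\mathbb EX-p,\ \ \mathbb EX^*-\nu,\ \ \langle X^*,X\rangle_{\mathcal H}-s\big),$$
where $(X,X^*)$ is a step function with values in $\Gamma$, $p\in\Omega$, and $(\nu,s)\in Z$. Concatenating rescaled step functions shows that $\mathcal K$ is convex. By (3.12) with $v=0$, it contains $(\zeta_k-P_\Omega\zeta_k,0,0)$. Hence $0\in\overline{\mathcal K}$.

We claim that $(0,0,-\eta)\in\overline{\mathcal K}$. Otherwise, some continuous linear functional takes a value at this point strictly below its infimum on $\mathcal K$. Since $0\in\overline{\mathcal K}$, the last coefficient of the functional is positive. Normalize the functional to $(-w^*,-w,1)$. Using constant step functions, we get
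$$\langle x^*-w^*,x-w\rangle+\langle w^*,p-w\rangle+\big(\langle\nu,w\rangle-s\big)\ge-\eta$$
for all $(x,x^*)\in\Gamma$, $p\in\Omega$, and $(\nu,s)\in Z$. As $Z$ is a cone, $\langle\nu,w\rangle\ge s$ on $Z$. Thus $w$ lies in every closed half-space containing $\Omega$, so $w\in\Omega$. Taking $(\nu,s)=0$ shows that $w$ is an $\eta$-solution, a contradiction.

By the claim, there are step functions $(X_k,X_k^*)$ with values in $\Gamma$ and pairs $(\nu_k,s_k)\in Z$ such that
$$\operatorname{dist}(\mathbb EX_k,\Omega)\to0,\qquad e_k:=\nu_k-\mathbb EX_k^*\to0,\qquad s_k-\langle X_k^*,X_k\rangle_{\mathcal H}\to\eta.$$
Therefore, uniformly in $p\in\Omega$,
$$\langle X_k^*+e_k,p-X_k\rangle_{\mathcal H}\ge\eta-o(1)-\|e_k\|\,\|X_k\|_{\mathcal H}.$$
Taking $p=p_0$ and using strong monotonicity gives $\tau\|X_k-p_0\|_{\mathcal H}^2=O(1+\|X_k\|_{\mathcal H})$. So $\{X_k\}$ is bounded, and for large $k$,
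$$\langle X_k^*+e_k,p-X_k\rangle_{\mathcal H}\ge\eta/2,\quad p\in\Omega.\tag{3.13}$$

**Step 3.** We show that (b) fails. Take $(\zeta_k,\zeta_k^*)$ from (3.12) with $v=p_0^*$. For $p\in\Omega$,
$$\langle p_0^*,p-p_0\rangle+\langle\zeta_k^*,p-\zeta_k\rangle\ge\langle p_0^*,\zeta_k-p_0\rangle\ge-2\|p_0^*\|^2/\tau.$$
Form a step function $(Y_k,Y_k^*,e_k')$ by concatenating three pieces:

- $(X_k,X_k^*,e_k)$, rescaled to an interval of length $1-2\delta$;
- the constant $(p_0,p_0^*,0)$ on an interval of length $\delta$;
- the constant $(\zeta_k,\zeta_k^*,0)$ on an interval of length $\delta$.

For a sufficiently small fixed $\delta>0$ and all large $k$,
$$\langle Y_k^*+e_k',p-Y_k\rangle_{\mathcal H}\ge(1-2\delta)\frac\eta2-\frac{2\delta\|p_0^*\|^2}\tau\ge\frac\eta4,\quad p\in\Omega.\tag{3.14}$$
Also, $\{Y_k\}$ is bounded, $e_k'\to0$, and $\operatorname{dist}(\mathbb EY_k,\Omega)\to0$.

The continuous convex function
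$$\psi(X)=\operatorname{dist}(\mathbb EX,\Omega)+\sup_{0\le t\le1}\Big\|\int_0^t(X(s)-\mathbb EX)\,ds\Big\|$$
on $\mathcal H$ has zero set $\Omega$. Compose the $k$th step function with $t\mapsto kt\bmod1$, keeping the notation. This preserves all the properties above. It makes the second term of $\psi(Y_k)$ at most $2\|Y_k\|_{\mathcal H}/k$, so $\psi(Y_k)\to0$.

If $Y_k$ converged strongly, its limit would be a constant in $\Omega$. That constant would be $p_0$, because $Y_k=p_0$ on a set of measure $\delta$. But (3.14) and monotonicity would then give
$$\eta/4\le\langle p_0^*+e_k',p_0-Y_k\rangle_{\mathcal H}\to0.$$
So $\{Y_k\}$ does not converge strongly. Proposition 3.3, applied in $\mathcal H$, shows that (b) fails.

**Step 4.** Under the additional hypotheses, we show that (d) fails. Now $\Gamma$ is affine and monotone, so $x\mapsto\langle\Gamma x,p-x\rangle$ is concave on $D(M)$. Put $\bar x_k=\mathbb EX_k\in D(M)$. By (3.13), Jensen's inequality, and the boundedness of $\Omega$, for large $k$,
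$$\langle\Gamma\bar x_k,p-\bar x_k\rangle\ge\eta/4,\quad p\in\Omega.$$
Pass to a subsequence with $\bar x_k\rightharpoonup\bar x$. Monotonicity gives $\langle p_0^*,p_0-\bar x\rangle\ge\eta/4$, so $\bar x\ne p_0$.

Choose $\delta\in(0,1)$ with $(1-\delta)\eta/4>\delta\|p_0^*\|\operatorname{diam}\Omega$. Put $u_k=\bar x_k$ for odd $k$ and $u_k=(1-\delta)\bar x_k+\delta p_0$ for even $k$. By concavity, (3.11) holds with $u_k^*=\Gamma u_k$ and zero errors. The sequence $\{u_k\}$ has two weak cluster points, and $\operatorname{dist}(u_k,\Omega)\to0$. Proposition 3.3 with $\psi=\operatorname{dist}(\cdot,\Omega)$ completes the proof. ∎

For a single-valued linear maximal monotone $M$, put $\|x\|_M^2=\langle Mx,x\rangle+\|x\|^2$ on $D(M)$. We call $M$ *sectorial* if there is a constant $R$ with
$$|\langle Mx,y\rangle|\le R\|x\|_M\|y\|_M,\quad x,y\in D(M).$$
Bounded monotone operators and nonnegative self-adjoint operators are sectorial. Unbounded skew-adjoint operators are not.

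**Theorem 3.5.** *Let $M$ be a single-valued linear maximal monotone operator, and let $A,f,\gamma$ be as in Section 2. The following are equivalent.*

*(a) $M$ is sectorial.*

*(b) Scheme (3.1) converges strongly for every starting point and every description in $H$ of a set $\Omega$ meeting $D(M)$.*

*(c) Scheme (3.1) converges weakly for every starting point and every description in $H$ of a line segment meeting $D(M)$.*

*Proof.* Let $V$ be the Hilbert space obtained by completing $(D(M),\|\cdot\|_M)$. Let $\iota:V\to H$ be the continuous extension of the inclusion.

Assume (a). The form $\langle Mx,y\rangle$ extends to a bounded bilinear form $\mathfrak a$ on $V$, with $\mathfrak a(y,y)\ge0$ and $\|y\|_V^2=\mathfrak a(y,y)+\|\iota y\|^2$. For $x\in D(M)$ and $y\in V$, we have $\mathfrak a(x,y)=\langle Mx,\iota y\rangle$. If $\iota y=0$, density therefore gives $\mathfrak a(y,y)=0$, and so $y=0$. Thus $V$ embeds in $H$.

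The operator $\Lambda x=\mathfrak a(x,\cdot)$ satisfies (3.6). The variational operator defined by $\Lambda$ and $j=0$ extends $M$, so it equals $M$ by maximality. Theorem 3.2 gives (b), and (b) implies (c).

Now suppose that $M$ is not sectorial. The functionals $y\mapsto\langle Mx,\iota y\rangle$, where $x\in D(M)$ and $\|x\|_M\le1$, are continuous on $V$ but not uniformly bounded. By the uniform boundedness principle, there is $y\in V$ with $\|y\|_V<1$ such that $u=\iota y$ satisfies
$$\sup\{\langle Mx,u\rangle:x\in D(M),\ \|x\|_M\le1\}=\infty.\tag{3.15}$$
In particular, $0<\|u\|<1$. Approximate $y$ in $V$ by elements of $D(M)$, and add corrections of $\|\cdot\|_M$-norm at most $1/k$ supplied by (3.15). This produces $g_k\in D(M)$ with
$$\|g_k\|_M\le2,\qquad g_k\to u\text{ in }H,\qquad\langle Mg_k,u\rangle\to+\infty.$$

Choose $p_0$ with $\Gamma p_0=-u$, and let $\Omega=[p_0,p_0+u]$. Let $s_k$ alternate between two distinct numbers in $(0,\|u\|^2/(4+4L))$, and put $u_k=p_0+s_kg_k$. Then
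$$\Gamma u_k=-u+s_kMg_k+Gu_k-Gp_0.$$
Hence $\langle\Gamma u_k,u\rangle\to+\infty$, and for large $k$,
$$\langle\Gamma u_k,p_0-u_k\rangle\ge s_k\langle u,g_k\rangle-4(1+L)s_k^2>0.$$
These two facts give (3.11) with zero errors. Moreover, $\operatorname{dist}(u_k,\Omega)\to0$, and $\{u_k\}$ has two distinct cluster points. By Proposition 3.3, (c) fails. ∎

For nonlinear $M$, the condition $\Omega\cap D(M)\neq\emptyset$ is insufficient already in the plane.

**Example 3.6.** On $\mathbb R^2$, define $M_0(s,a)=(s,-s^2/a)$ for $a>0$, and $M_0(0,0)=0$. For $a,b>0$,
$$\langle M_0(s,a)-M_0(t,b),(s-t,a-b)\rangle=\big(s\sqrt{b/a}-t\sqrt{a/b}\big)^2.$$
Also $\langle M_0x,x\rangle=0$, so $M_0$ is monotone. Let $M$ be a maximal monotone extension. Take $A=I$, $\gamma f\equiv(1,0)$, and $\Omega=[0,1]\times\{0\}$. Then $0\in\Omega\cap D(M)$.

Let $u_k=(s_k,1/k)$, where $s_k$ alternates between $\frac12$ and $\frac34$, and let $u_k^*=M_0u_k+Gu_k$. For $0\le t\le1$ and $k\ge3$,
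$$\langle u_k^*,(t,0)-u_k\rangle=(2s_k-1)t+s_k-s_k^2-k^{-2}>0.$$
By Proposition 3.3, scheme (3.1) diverges for some description of $\Omega$.

We close with two special cases. The first is Theorem 3.2 with $V=H$ and $\Lambda=0$.

**Corollary 3.7.** *In the setting of Theorem 3.1, let $M=\partial j$, where $j:H\to(-\infty,\infty]$ is convex, lower semicontinuous, and finite at some point of $\Omega$. Then $x_n$ converges strongly to the unique $q\in\Omega\cap\operatorname{dom}j$ with*
$$\langle(A-\gamma f)q,p-q\rangle+j(p)-j(q)\ge0,\quad p\in\Omega.$$

Taking $j=0$ returns us to the original scheme.

**Corollary 3.8.** *In the setting of Theorem 3.1, Wang's scheme (1.5) converges strongly to the solution of (1.3). Conditions (C1) and (C2) hold, in particular, if*
$$\varepsilon_n\to0,\quad\sum\varepsilon_n=\infty,\quad\inf\lambda_n>0,\quad\inf\mu_n>0,\quad\limsup\alpha_n<1,\quad\limsup\beta_n<1,$$
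*and either $\liminf\beta_n>0$ or $\limsup\mu_n<2\xi$.*

Indeed, these restrictions give $\liminf\sigma_n>0$.

**Remark 3.9.** Corollary 3.8 does not need conditions (iii), (iv), and (vi) of [4, Theorem 3.1]. That theorem, as printed, places no lower bound on $\lambda_n$, $\mu_n$, or $1-\alpha_n$, and some restriction of this kind is indispensable. For example, take $H=C=\mathbb R$, $\Phi=0$, $S_i=A=B=I$, $\gamma f\equiv1$, $\alpha_n=\beta_n=\lambda_n=\frac12$, $\varepsilon_n=1/(n+1)$, and $\mu_n=2^{-n}$. Its conditions (i)–(vi) hold, and $\Omega=\{0\}$. However,
$$x_{n+1}-1=(1-\varepsilon_n)(x_n-1)+O(2^{-n}),$$
so $x_n\to1$. The factor $\lambda_n^2$ in (C2) is the one identified in [5]. We do not claim that (C2) is optimal in the other parameters.

## References

[1] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *J. Math. Anal. Appl.*, vol. 241, pp. 46–55, 2000.

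[2] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 473–504, Elsevier, 2001.

[3] G. Marino and H.-K. Xu, "A general iterative method for nonexpansive mappings in Hilbert spaces," *J. Math. Anal. Appl.*, vol. 318, pp. 43–52, 2006.

[4] A. Wang, "Viscosity approximation methods for equilibrium problems, variational inequality problems of infinitely strict pseudocontractions in Hilbert spaces," *J. Appl. Math.*, vol. 2012, Article ID 150145, 2012.

[5] E. Sulaver, "Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations," arXiv:2612.09454.

[6] E. Sulaver, "Strong viscosity convergence and weight-dependent rates for countable W-mapping systems," arXiv:2612.42517.

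[7] H. Attouch, M.-O. Czarnecki, and J. Peypouquet, "Prox-penalization and splitting methods for constrained variational problems," *SIAM J. Optim.*, vol. 21, pp. 149–173, 2011.

[8] R. I. Boţ and E. R. Csetnek, "Forward-backward and Tseng's type penalty schemes for monotone inclusion problems," *Set-Valued Var. Anal.*, vol. 22, pp. 313–331, 2014.

[9] Z. Chbani and H. Riahi, "Weak and strong convergence of prox-penalization and splitting algorithms for bilevel equilibrium problems," *Numer. Algebra Control Optim.*, vol. 3, pp. 353–366, 2013.

[10] H. Attouch, "Viscosity solutions of minimization problems," *SIAM J. Optim.*, vol. 6, pp. 769–806, 1996.

[11] R. S. Burachik, A. N. Iusem, and B. F. Svaiter, "Enlargement of monotone operators with applications to variational inequalities," *Set-Valued Anal.*, vol. 5, pp. 159–180, 1997.

[12] J. P. Revalski and M. Théra, "Enlargements and sums of monotone operators," *Nonlinear Anal.*, vol. 48, pp. 505–519, 2002.

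[13] Y. García, "New properties of the variational sum of monotone operators," *J. Convex Anal.*, vol. 16, pp. 767–778, 2009.

[14] M. Matolcsi, "On the relation of closed forms and Trotter's product formula," *J. Funct. Anal.*, vol. 205, pp. 401–413, 2003.

[15] H.-K. Xu, "An iterative approach to quadratic optimization," *J. Optim. Theory Appl.*, vol. 116, pp. 659–678, 2003.

[16] K. Shimoji and W. Takahashi, "Strong convergence to common fixed points of infinite nonexpansive mappings and applications," *Taiwanese J. Math.*, vol. 5, pp. 387–404, 2001.

[17] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *J. Nonlinear Convex Anal.*, vol. 6, pp. 117–136, 2005.

[18] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[19] F. E. Browder, "On the unification of the calculus of variations and the theory of monotone nonlinear operators in Banach spaces," *Proc. Natl. Acad. Sci. USA*, vol. 56, pp. 419–425, 1966.

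[20] P.-E. Maingé, "Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization," *Set-Valued Anal.*, vol. 16, pp. 899–912, 2008.

[21] S. Fitzpatrick, "Representing monotone operators by convex functions," *Proc. Centre Math. Anal. Austral. Nat. Univ.*, vol. 20, pp. 59–65, 1988.

[22] S. Simons and C. Zălinescu, "A new proof for Rockafellar's characterization of maximal monotone operators," *Proc. Amer. Math. Soc.*, vol. 132, pp. 2969–2972, 2004.
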